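\documentclass{amsart}
\usepackage{amsmath,amssymb,mathrsfs,algorithm,algorithmic}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Om}{\mathbf{\Omega}}
\newcommand{\Sig}{\mathbf{\Sigma}}
\newcommand{\V}{\mathscr{V}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title[The Worst-Case Accuracy of Adaptive Scalar Shifts]{The Worst-Case Accuracy of Adaptive Scalar Shifts for Randomized Approximations in Tucker Format}
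\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Randomized algorithms for fixed-rank Tucker approximation refine a Gaussian sketch of each unfolding by $q$ power steps, and recent versions subtract an adaptively chosen scalar shift at every step. We determine how much accuracy such shifts can provide in exact arithmetic. Let $r$ be the target rank of a mode and let the oversampling be $s\ge\max\{r,2\}$. For the best shift rule, the worst-case expected relative excess of the squared Frobenius error in that mode over the truncated SVD has order
\[
\frac{r}{s}\cdot\frac{\ln^2K}{Kq^2},\qquad K=3+\ln q+\frac qs .
\]
The constants are absolute, no singular value gap is assumed, and the dimensions do not enter. The lower bound holds for every scalar polynomial filter, even one chosen with full knowledge of the tensor and the sketch. The upper bound is attained by a rule that needs no prior spectral information, but solves a nonconvex problem in about $q/2$ variables. For $s\ge\max\{r,3\}$, an explicit rule attains $O(r/(sq^2))$, whereas the midpoint shifts now in use cannot do better than order $r/(sq)$. The upper bounds apply to both the truncated and the sequentially truncated high-order SVD.
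\end{abstract}

\maketitle

\section{Introduction}

Tensor decompositions replace a multiway array by a few small factors, and are a standard tool for compressing images, simulation output and other multidimensional data \cite{KB}. The Tucker format represents $\A\in\mathbb{R}^{n_1\times\dots\times n_d}$ by a core tensor and one orthonormal factor per mode. This paper concerns the fixed-rank problem, in which the size of the core is prescribed.

Two direct algorithms are in common use: the truncated high-order singular value decomposition (T-HOSVD) \cite{DDV} and its sequential version (ST-HOSVD) \cite{VVM}. Both compute one truncated SVD per mode. Their randomized variants replace this SVD by a Gaussian sketch with $l=r+s$ columns, where $r$ is the rank and $s$ the oversampling, followed by $q$ steps of subspace iteration \cite{HMT,RST}. For $q=0$ and $s\ge2$, Minster, Saibaba and Kilmer \cite{MSK} showed that randomization multiplies each term of the deterministic squared error bound by at most $1+r/(s-1)$. For matrices of large dimension this factor is sharp \cite{EW}.

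Power steps bring the factor closer to one. Many bounds for them involve singular value gaps \cite{EKN,Sai}; see \cite{WT} for bounds in terms of a Frobenius singular value ratio. Without a gap, Musco and Musco \cite{MM} showed that a relative excess $\epsilon$ is reached after $O(\epsilon^{-1}\ln n)$ power steps, or $O(\epsilon^{-1/2}\ln n)$ block Krylov steps, where $n$ is the dimension. In the Frobenius norm, Krylov methods need only $\widetilde O(r\epsilon^{-1/3})$ matrix--vector products \cite{BCW}. A dimension-free version for $r=1$ appears in \cite{BN}, and \cite{BN,Zh} study lower bounds for general matrix--vector algorithms.

Shifts aim at a similar acceleration while storing a single block. The idea is classical: Rutishauser \cite{Rut} accelerated subspace iteration by Chebyshev polynomials on intervals estimated from Ritz values. Feng, Yu, Xie and Tang \cite{FYXT} proposed a dynamic midpoint shift for the randomized SVD, and Che, Wei, Wu and Yan \cite{CWWY} built it into T-HOSVD and ST-HOSVD in order to improve the trade-off between speed and accuracy. The T-HOSVD bound in \cite[Section 4]{CWWY} depends on the gaps and the dimensions, and the ST-HOSVD bound there does not improve with $q$. This leaves open what the midpoint shift gains, whether another rule gains more, and what the limit of all rules is.

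{\bf Our works.} We answer these questions for Gaussian sketches in exact arithmetic. For integers $m,q\ge1$ put
\begin{equation}\label{eq:phi}
K(m,q)=3+\ln q+\frac qm,\qquad
\varphi(m,q)=\frac{\ln^2K(m,q)}{m\,K(m,q)\,q^2}.
\end{equation}
For $s\ge\max\{r,3\}$, the worst-case expected relative excess in one mode behaves as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|}
\hline
Shifts & Relative excess & Reference\\
\hline
zero, or the midpoint rule of \cite{CWWY,FYXT} & at least $c\,r/(sq)$ & Proposition \ref{prop:mid}\\
Rule I (explicit) & at most $C\,r/(sq^2)$ & Theorem \ref{thm:explicit}\\
Rule II (optimizing) & at most $C\,r\varphi(s,q)$ & Theorem \ref{thm:upper}\\
any scalar polynomial filter & at least $c\,r\varphi(s,q)$ & Theorem \ref{thm:lower}\\
\hline
\end{tabular}
\end{center}
The last two rows are the main result, and they match for every $q$. For $q\ge16$ the optimal excess has order
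\[
\frac{r\,(\ln\ln q)^2}{s\,q^2\ln q}\quad\text{if } q\le s\ln q,
\qquad\qquad
\frac{r\ln^2(q/s)}{q^3}\quad\text{if } q\ge s\ln q .
\]
Thus, for a wide block, shifts give a quadratic acceleration, then a further logarithmic gain, and nothing more. One consequence is that for $r\ge\epsilon^{-1/2}$ no shift, Chebyshev or scalar momentum scheme attains the $\widetilde O(r\epsilon^{-1/3})$ count of Krylov methods (Corollary \ref{cor:matvec}). For $2\le s<r$ and $q\ge C\ln(3+r/s)$, our bounds match only up to logarithmic factors. The analysis treats one unfolding at a time, and to our knowledge the matching bounds are also new for matrices.

The logarithm has a simple source. The extra columns of the block can absorb about $s$ unwanted eigenvalues wherever they lie. A filter may therefore ignore any sparsely populated range of distances from the $r$-th eigenvalue, and ignoring such a range makes it sharper. A hard spectrum must have about $l$ eigenvalues at each of about $\ln q$ scales. A Remez inequality on a logarithmic scale shows that this many suffice.

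\subsection{Organization}
Section \ref{sec:pre} fixes the notation and states the problem. Section \ref{sec:alg} presents the algorithm, the two shift rules and their cost. Section \ref{sec:theory} states and proves the error bounds. Section \ref{sec:ex} treats the midpoint rule and the comparison with Krylov methods, and Section \ref{sec:con} concludes.

\section{Preliminary}\label{sec:pre}

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, $\dagger$ for the pseudoinverse, $\times_k$ for the mode-$k$ product and $\mathbf{A}_{(k)}$ for the mode-$k$ unfolding of $\A$. A Gaussian matrix has independent standard normal entries. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

For a matrix $\B$, let $\M=\B\B^\top$ have eigenvalues $\lambda_1\ge\lambda_2\ge\dots\ge0$, and put
$\Delta_r(\B)^2=\sum_{j>r}\lambda_j$.

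\subsection{Overview of Tucker decomposition}
Orthonormal factors $\U_k$ with at most $r_k$ columns define the approximation
$\widehat\A=\A\times_1\U_1\U_1^\top\cdots\times_d\U_d\U_d^\top$.
We allow $r_k\ge n_k$, so a mode may be left uncompressed. Let $\B_k$ be the mode-$k$ unfolding of $\A\times_1\U_1^\top\cdots\times_{k-1}\U_{k-1}^\top$. By \cite[Theorem 5.1]{VVM},
\begin{equation}\label{eq:split}
\|\A-\widehat\A\|^2=\sum_{k=1}^d\|(\I-\U_k\U_k^\top)\B_k\|^2\le\sum_{k=1}^d\|(\I-\U_k\U_k^\top)\mathbf{A}_{(k)}\|^2 .
\end{equation}
Since $\B_k\B_k^\top\preceq\mathbf{A}_{(k)}\mathbf{A}_{(k)}^\top$, we also have
\begin{equation}\label{eq:tails}
\Delta_{r_k}(\B_k)\le\Delta_{r_k}(\mathbf{A}_{(k)}).
\end{equation}
T-HOSVD takes $\U_k$ from the SVD of $\mathbf{A}_{(k)}$, and ST-HOSVD takes it from the SVD of $\B_k$. Both have squared error at most $\sum_k\Delta_{r_k}(\mathbf{A}_{(k)})^2$.

\subsection{The proposed problem}
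Fix one mode, with matrix $\B$, rank $r$ and a Gaussian matrix $\Om$ with $l=r+s$ columns. For a real polynomial $p$, called a \emph{filter}, let
\[
\V_p=\range\bigl(p(\M)\B\Om\bigr).
\]
Power steps with shifts $\alpha_1,\dots,\alpha_q$ produce $\V_p$ with $p(x)=\prod_t(x-\alpha_t)$.

Let $\theta_1(\V)\ge\theta_2(\V)\ge\cdots$ be the Ritz values of $\M$ on a subspace $\V$, padded with zeros. Then $\theta_i(\V)\le\lambda_i$. The best factor with at most $r$ columns in $\V$ consists of leading Ritz vectors, and its squared error is $\Delta_r(\B)^2+\eta(\V)$, where
\[
\eta(\V)=\sum_{i=1}^r\bigl(\lambda_i-\theta_i(\V)\bigr)
\]
is the \emph{excess}. A \emph{shift rule} chooses each $\alpha_t$ from the quantities that the iteration has already computed.

\begin{problem}\label{prob}
Determine, up to absolute constants,
\[
\epsilon^*(r,s,q)=\inf_{\text{shift rules}}\ \sup_{\B:\ \Delta_r(\B)>0}\ \frac{\E\,\eta(\V_p)}{\Delta_r(\B)^2},
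\]
where $p$ is the random filter of degree $q$ that the rule generates.
\end{problem}

\section{The proposed algorithms}\label{sec:alg}

Algorithm \ref{alg} is the shifted scheme of \cite{CWWY} with two changes: the shift rule is left open, and the factor is extracted by a Rayleigh--Ritz step. Here ${\rm orth}$ returns an orthonormal basis of the range.

\begin{algorithm}[htb]
\caption{Randomized T-HOSVD and ST-HOSVD with a shift rule}\label{alg}
\begin{algorithmic}[1]
\REQUIRE A tensor $\A$, ranks $r_k$, oversampling parameters $s_k$, and $q\ge1$.
\ENSURE A core $\mathcal{G}$ and factors $\U_1,\dots,\U_d$.
\STATE Set $\mathcal{G}=\A$.
\FOR{$k=1,\dots,d$}
\STATE Let $\B=\mathbf{A}_{(k)}$ (T-HOSVD) or $\B=\mathbf{G}_{(k)}$ (ST-HOSVD).
\STATE Draw a new Gaussian $\Om$ with $r_k+s_k$ columns, and set $\Q_0={\rm orth}(\B\Om)$.
\FOR{$t=1,\dots,q$}
\STATE Compute $\mathbf{Y}=\B(\B^\top\Q_{t-1})$, choose $\alpha_t$, and set $\Q_t={\rm orth}(\mathbf{Y}-\alpha_t\Q_{t-1})$.
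\ENDFOR
\STATE Set $\U_k=\Q_q\mathbf{W}$, where $\mathbf{W}$ holds the leading $r_k$ left singular vectors of $\Q_q^\top\B$ (all of them if there are fewer).
\STATE Update $\mathcal{G}=\mathcal{G}\times_k\U_k^\top$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Two shift rules}
We describe the rules for one mode and drop the index $k$.

\smallskip
{\bf Rule I.} Group the steps into cycles $\nu=1,2,\dots$ of length $2^\nu-1$. At the start of cycle $\nu$, let $b_\nu$ be the $r$-th Ritz value of the current block, and use the shifts
\[
b_\nu\cos^2(j\pi/2^\nu),\qquad j=1,\dots,2^\nu-1 .
\]
Run as many complete cycles as $q$ permits, and use zero shifts in the remaining steps. This rule is a variant of Rutishauser's scheme \cite{Rut}.

\smallskip
{\bf Rule II.} Let $h=\lfloor q/2\rfloor+1$ and $q'=q-h\le h-1$. Use zero shifts in the first $h$ steps, and record
$\mathbf{S}_0=\Q_0^\top\B\Om$ and $\mathbf{S}_t=(\Q_t^\top\M\Q_{t-1})\mathbf{S}_{t-1}$.
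Then $\M^t\B\Om=\Q_t\mathbf{S}_t$. Hence the moments $\mathbf{\Gamma}_j=\Om^\top\B^\top\M^j\B\Om$ are known for $j\le2h-1$:
\[
\mathbf{\Gamma}_{2t}=\mathbf{S}_t^\top\mathbf{S}_t,\qquad
\mathbf{\Gamma}_{2t+1}=\mathbf{S}_t^\top(\Q_t^\top\M\Q_t)\mathbf{S}_t .
\]
(Moments are extracted from iterates in a similar way in \cite{GK}.) For $p(x)=\sum_{i\le q'}p_ix^i$, the Ritz values on $\V_p$ are the eigenvalues of the pencil
\[
\Bigl(\sum_{i,j}p_ip_j\mathbf{\Gamma}_{i+j+1},\ \sum_{i,j}p_ip_j\mathbf{\Gamma}_{i+j}\Bigr),
\]
restricted to the range of the second matrix. They can thus be evaluated without access to $\B$. Choose $q'$ real shifts whose filter $p$ maximizes $\sum_{i\le r}\theta_i(\V_p)$ to within $\theta_{r+1}(\range\Q_0)/(sq^3)$, and use them in the last $q'$ steps. If this tolerance is zero, then almost surely $\operatorname{rank}\B\le r$, and we use zero shifts.

By the max--min principle, the objective is lower semicontinuous in the shifts. The choice can therefore be made measurably, for example as the first acceptable vector in an enumeration of $\mathbb{Q}^{q'}$.

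\subsection{Computational complexity}
With either rule, a mode costs $2q+2$ products of $\B$ or $\B^\top$ with at most $l$ columns, and only a fixed number of blocks is stored. Rule I adds one $l\times l$ eigenvalue problem per cycle. Rule II stores $O(ql^2)$ further numbers and solves a nonconvex problem in $q'$ variables, whose size does not depend on the tensor. We claim neither a polynomial running time nor numerical stability for that problem. The purpose of Rule II is to show that the lower bound is attained.

\subsection{Choosing the power parameter}
The bounds below contain no unknown spectral quantity, so $q$ can be fixed in advance. For $s\ge\max\{r,3\}$, Rule I has expected relative excess at most $\epsilon$ on every input once $q\ge C\sqrt{r/(s\epsilon)}$.

\section{Theoretical analysis}\label{sec:theory}

The upper bounds hold for both the T-HOSVD and the ST-HOSVD version of Algorithm \ref{alg}.

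\begin{theorem}\label{thm:upper}
(Proof in Section \ref{sec:upper}.) For $r,q\ge1$, $s\ge2$ and every $\B$, Rule II satisfies $\E\,\eta\le\epsilon\,\Delta_r(\B)^2$ with
\[
\epsilon=C\,r\varphi(s,q).
\]
If $q\ge C\ln(3+r/s)$, one may also take $\epsilon=C\ln^2(3+r/s)/q^2$. Consequently, if all $s_k\ge2$ and $\epsilon_k$ is such a value for $(r_k,s_k,q)$, then
\begin{equation}\label{eq:tucker}
\E\|\A-\widehat\A\|^2\le\sum_{k=1}^d(1+\epsilon_k)\,\Delta_{r_k}(\mathbf{A}_{(k)})^2 .
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:lower}
(Proof in Section \ref{sec:lower}.) Let $r,q\ge1$, $s\ge0$, $d\ge2$ and $l=r+s$. There is a superdiagonal tensor $\A$ of order $d$, with $\lambda_r>\lambda_{r+1}>0$ for $\B=\mathbf{A}_{(1)}$, such that the following holds with probability at least $1/2$ over $\Om$. For all real polynomials $p$ of degree at most $q$ simultaneously, every orthonormal $\U$ with at most $r$ columns in $\V_p$ satisfies
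\[
\|(\I-\U\U^\top)\B\|^2\ge\bigl(1+c\,r\varphi(l,q)\bigr)\Delta_r(\B)^2 .
\]
\end{theorem}

\begin{theorem}\label{thm:explicit}
(Proof in Section \ref{sec:explicit}.) For $r,q\ge1$, $s\ge3$ and every $\B$, Rule I satisfies
\[
\E\max_{i\le r}(\lambda_i-\theta_i)\le\frac{C\,l}{s^2q^2}\,\Delta_r(\B)^2 .
\]
Consequently, if all $s_k\ge3$, then \eqref{eq:tucker} holds with $\epsilon_k=Cr_k(r_k+s_k)/(s_kq)^2$.
\end{theorem}

If $s\ge r$, then $s\le l\le2s$, so $\varphi(l,q)\ge c\,\varphi(s,q)$. Theorems \ref{thm:upper} and \ref{thm:lower} therefore solve Problem \ref{prob} in this range.

\begin{corollary}
For $s\ge\max\{r,2\}$ and all $q\ge1$,
\[
c\,r\varphi(s,q)\le\epsilon^*(r,s,q)\le C\,r\varphi(s,q).
\]
\end{corollary}

\begin{remark}
Take $r_1=r$ and $r_k\ge r$ for the tensor of Theorem \ref{thm:lower}. Deterministic T-HOSVD and ST-HOSVD then have error $\Delta_r(\B)$, which is optimal. Any Tucker approximation with first factor $\U$ has error at least $\|(\I-\U\U^\top)\B\|$, whatever its core and its other factors are. If the other modes are uncompressed, then $\sum_k\Delta_{r_k}(\mathbf{A}_{(k)})^2=\Delta_r(\B)^2$. Hence, for $s_1\ge\max\{r_1,2\}$, the order of $\epsilon_1$ in \eqref{eq:tucker} cannot be improved uniformly in the other ranks.
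\end{remark}

\begin{remark}
For $2\le s<r$ and $q\ge C\ln(3+r/s)$, the two theorems give $\epsilon^*=r/((l+q)q^2)$ up to factors polylogarithmic in $q$ and $r/s$. We do not determine those factors.
\end{remark}

\subsection{Basic lemmas}
We use the following published facts about Gaussian matrices. Part (a) is in \cite[Section 10 and Appendix A]{HMT}. Part (b) follows from \cite[Lemma 2.2]{RST} with $\beta=2e/(tk)$. Part (c) is \cite[Lemma 3.15]{PK}.

\begin{lemma}\label{lem:gauss}
Let $\G\in\mathbb{R}^{k\times l}$ be Gaussian.
\begin{enumerate}
\item[(a)] $\E\|\G\|_2\le\sqrt k+\sqrt l$. If $l\ge k+2$, then $\E(\G\G^\top)^{-1}=\I/(l-k-1)$.
\item[(b)] If $k\ge2l$ and $0<t<1$, then $\mathbb{P}\{\sigma_l(\G)<t\sqrt k/(2e)\}\le t^{k/2}$.
\item[(c)] If $k\ge2$, $l\ge k+2$, $\G'$ is an independent Gaussian matrix and $\mathbf{D}$ is fixed, then
\[
\E\|\mathbf{D}\G'\G^\dagger\|_2^2\le\frac{2k}{l-k-1}\|\mathbf{D}\|_2^2+\frac{2e^2l}{(l-k)^2-1}\|\mathbf{D}\|^2 .
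\]
\end{enumerate}
\end{lemma}

Our filters are built from the Fej\'er polynomial
\[
F_n(z)=\prod_{j=1}^{n-1}\Bigl(1-\frac{z}{\sin^2(j\pi/n)}\Bigr),\qquad
F_n(\sin^2\vartheta)=\Bigl(\frac{\sin n\vartheta}{n\sin\vartheta}\Bigr)^2 .
\]

\begin{lemma}\label{lem:fejer}
Let $n\ge2$. Then
\begin{enumerate}
\item[(a)] $0\le F_n(z)\le\min\{1,1/(n^2z)\}$ for $0\le z\le1$;
\item[(b)] $F_n(-z)\ge1+n^2z/4$ for $z\ge0$;
\item[(c)] $|F_n(z)|\le(4z)^{n-1}$ for $z\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from the trigonometric form. Parts (b) and (c) follow from the product form and the identities $\sum_j\sin^{-2}(j\pi/n)=(n^2-1)/3$ and $\prod_j\sin^2(j\pi/n)=n^24^{1-n}$.
\end{proof}

The next, classical, fact shows that a zero shift never increases the excess.

\begin{lemma}\label{lem:mono}
For every subspace $\V$ and every $i$, we have $\theta_i(\M\V)\ge\theta_i(\V)$.
\end{lemma}
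\begin{proof}
Suppose that $\theta_i(\V)>0$, and take an $i$-dimensional subspace of $\V$ on which the Rayleigh quotient is at least $\theta_i(\V)$. The matrix $\M$ is injective on this subspace. By the Cauchy--Schwarz inequality,
$\mathbf{y}^\top\M^3\mathbf{y}/\mathbf{y}^\top\M^2\mathbf{y}\ge\mathbf{y}^\top\M\mathbf{y}/\mathbf{y}^\top\mathbf{y}$
there. The max--min principle gives the claim.
\end{proof}

In the proofs we use the left singular vectors of $\B$ as coordinates. Then $\M$ is diagonal and $\B\Om=\Sig\G$, where $\Sig=\M^{1/2}$ and $\G$ is Gaussian. We abbreviate $\Delta=\Delta_r(\B)$.

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:upper}
We first construct good shifts from the spectrum, and then show that Rule II does as well. If $\operatorname{rank}\B\le l$, zero shifts give $\eta=0$ almost surely. For the construction we therefore assume $\operatorname{rank}\B>l$ and scale so that $\lambda_r=1$. Put $z_j=1-\lambda_j$. Thus $z_i\le0$ for $i\le r$, and $0\le z_j\le1$ for $j>r$. We write a filter as $f(z)=p(1-z)$, and its excess as $\eta_f$. Note that
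\begin{equation}\label{eq:count}
\#\{j>r:z_j\le1/2\}\le2\Delta^2 .
\end{equation}

The first lemma adapts the test vectors of \cite[Section 9]{HMT}. Its point is that $f$ is unrestricted on an arbitrary set $S$ of fewer than $\lfloor s/2\rfloor$ unwanted eigenvalues.

\begin{lemma}\label{lem:reduce}
Let $S\subset\{j:j>r\}$ satisfy $|S|<\lfloor s/2\rfloor$, and let $S^c$ contain the other indices $j>r$. Let $f$ be a fixed polynomial with $f\ge1$ on $(-\infty,0]$.
\begin{enumerate}
\item[(a)] We have $\E\,\eta_f\le(2r/s)\Delta^2\max_{j\in S^c}f(z_j)^2$.
\item[(b)] Let $0<\delta\le1/2$. Suppose that $|f(z_j)|\le1$ for $j\in S^c$, and that
\begin{equation}\label{eq:filter}
|z|\le\beta f(z)^2\quad(z<-\delta),\qquad z_jf(z_j)^2\le\beta\quad(j\in S^c,\ z_j>\delta).
\end{equation}
Then $\E\,\eta_f\le2\delta\min\{r,2\Delta^2\}+12(r/s)\beta\Delta^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\G_1$ contain the rows of $\G$ indexed by $\{1,\dots,r\}\cup S$, let $\G_2$ contain the other rows, and put $\mathbf{Z}=\G_2\G_1^\dagger$. Lemma \ref{lem:gauss}(a) gives $\E Z_{ji}^2=1/(s-|S|-1)\le2/s$. Applying the filtered sketch to the columns of $\G_1^\dagger$ shows that its range contains
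\[
\mathbf{x}_i=\mathbf{e}_i+\sum_{j\in S^c}X_{ji}\mathbf{e}_j,\qquad
X_{ji}=\frac{\sqrt{\lambda_j}\,f(z_j)}{\sqrt{\lambda_i}\,f(z_i)}Z_{ji},\qquad i\le r .
\]
Let $\mathbf{P}$ be the orthogonal projector onto the span of these $r$ vectors. Then $P_{jj}=0$ for $j\in S$, and
\begin{equation}\label{eq:lev}
1-P_{ii}\le\sum_jX_{ji}^2\quad(i\le r),\qquad P_{jj}\le\sum_iX_{ji}^2\quad(j\in S^c).
\end{equation}
The first inequality holds because $1-P_{ii}\le\|\mathbf{e}_i-\mathbf{x}_i\|^2$. The second holds because the $S^c$ block of $\mathbf{P}$ is $\mathbf{X}(\I+\mathbf{X}^\top\mathbf{X})^{-1}\mathbf{X}^\top$.

Put $D=\sum_{i\le r}(1-P_{ii})=\sum_{j>r}P_{jj}$. The equality of these two sums gives
\begin{equation}\label{eq:excess}
\eta_f\le\sum_{i\le r}\lambda_i-\tr(\mathbf{P}\M)=\sum_{i\le r}|z_i|(1-P_{ii})+\sum_{j>r}z_jP_{jj}.
\end{equation}
By \eqref{eq:lev}, this is at most $\sum_{i,j}(\lambda_i-\lambda_j)X_{ji}^2$. Taking expectations proves (a).

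For (b), let $Y$ be the sum of those terms on the right of \eqref{eq:excess} with $|z|>\delta$. By \eqref{eq:filter} and \eqref{eq:lev}, $\E Y\le4(r/s)\beta\Delta^2$. The remaining terms sum to at most $2\delta D$. Clearly $D\le r$, and \eqref{eq:count} gives $D\le2\Delta^2+Y/\delta$. Hence $\eta_f\le2\delta\min\{r,2\Delta^2\}+3Y$.
\end{proof}

The next lemma supplies the filters. Part (b) shows that skipping a window of ratio $R$ reduces the main term of the degree by a factor of about $\sqrt R/\ln R$. Annihilating selected eigenvalues and damping the resulting growth is a device from the theory of conjugate gradients \cite{AL}.

\begin{lemma}\label{lem:filters}
Let $K\ge3$ and $0<\delta\le1/2$. In each of the following cases there is a polynomial $f$ with real roots that satisfies the conditions on $f$ in Lemma \ref{lem:reduce}(b) with $\beta=\delta/K$.
\begin{enumerate}
\item[(a)] $S=\emptyset$, and $\deg f\le6\ln K/\sqrt\delta$.
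\item[(b)] $\delta\le a<b\le1/2$ and $R=b/a\ge2$, the indices with $a<z_j<b$ are split into two sets $S$ and $T$, and
\begin{equation}\label{eq:degree}
\deg f\le C\Bigl(\frac{\ln K\,\ln R}{\sqrt{R\delta}}+\frac{|T|\ln R}{\sqrt b}+\frac{\ln(K/\delta)}{\sqrt b}\Bigr).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
For $\delta\le a\le1$, put $g(z)=F_n(z/a)^J$ with $n=\lceil\sqrt{8a/\delta}\,\rceil$ and $J=\lceil\ln K\rceil$. Then $\deg g\le6\ln K\sqrt{a/\delta}$. By Lemma \ref{lem:fejer}, $0\le g\le1$ on $[0,a]$ and $g\ge1$ on $(-\infty,0]$. The same lemma gives $F_n(z/a)\le\delta/(8z)$ on $[\delta,a]$, and $F_n(z/a)\ge2|z|/\delta$ for $z\le-\delta$. As $4^J\ge K$, we obtain
\[
z\,g(z)^2\le\delta/K\quad(\delta\le z\le a),\qquad |z|\le(\delta/K)\,g(z)^2\quad(z\le-\delta).
\]
Taking $a=1$ proves (a).

For (b), let $k=\deg g+|T|$ and define
\[
f(z)=g(z)\,F_{n'}(z)^t\prod_{j\in T}\Bigl(1-\frac z{z_j}\Bigr),\qquad
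n'=\bigl\lceil\sqrt{2/b}\,\bigr\rceil,\quad
t=\Bigl\lceil k\log_2(4R)+\log_2\frac K\delta\Bigr\rceil .
\]
The new factors lie in $[0,1]$ on $[0,a]$, and are at least one on $(-\infty,0]$. So $f$ inherits the required bounds from $g$ on $(-\infty,a]$. Inside $(a,b)$ it vanishes at every $z_j$ with $j\notin S$. On $[b,1]$, Lemma \ref{lem:fejer} and $t\ge k$ give
\[
|f(z)|\le(4z/a)^k\bigl(b/(2z)\bigr)^t\le(4R)^k2^{-t}\le\delta/K .
\]
Finally $\deg f\le k+t\sqrt{2/b}$, which yields \eqref{eq:degree}.
\end{proof}

\begin{proposition}\label{prop:exist}
Let $s\ge2$ and $q\ge1$. For every $\B$ there are $q$ real shifts, independent of $\Om$, with $\E\,\eta\le Cr\varphi(s,q)\Delta^2$. If $q\ge9\ln(3+r/s)$, there are also such shifts with $\E\,\eta\le C\ln^2(3+r/s)\Delta^2/q^2$.
\end{proposition}
\begin{proof}
By Lemma \ref{lem:mono}, it suffices to find a filter with real roots and degree at most $q$. For the second claim, use Lemma \ref{lem:filters}(a) with $K=3+r/s$ and $\delta=36\ln^2K/q^2<1/2$. Lemma \ref{lem:reduce}(b) then gives $\E\,\eta_f\le16\delta\Delta^2$.

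For the first claim, write $K=K(s,q)$, $\varphi=\varphi(s,q)$ and $\gamma=Ks/\Delta^2$, so that
\begin{equation}\label{eq:gamma}
\varphi\Delta^2=\frac{\ln^2K}{\gamma q^2}.
\end{equation}
We fix a large absolute constant $\gamma_0$, and after it a large absolute constant $q_0$. If $q<q_0$, then $s\varphi\ge c$, and Lemma \ref{lem:reduce}(a) with $f=1$ suffices. Let $q\ge q_0$. Then $K\le q$ and $K\le3\max\{\ln q,q/s\}$.

\emph{Case 1: $\gamma\le\gamma_0$.} Use Lemma \ref{lem:filters}(a) with $\delta=36\ln^2K/q^2\le1/2$. By Lemma \ref{lem:reduce}(b) and \eqref{eq:gamma},
$\E\,\eta_f\le(72\gamma_0+432)\,r\varphi\Delta^2$.

\emph{Case 2: $\gamma\ge6K$.} Here $\Delta^2\le s/6$. The set $S=\{j>r:\lambda_j>1/2\}$ therefore has fewer than $s/3\le\lfloor s/2\rfloor$ elements. Lemma \ref{lem:reduce}(a) with $f(z)=(1-z)^q$ gives $\E\,\eta_f\le(2r/s)4^{-q}\Delta^2\le Cr\varphi\Delta^2$.

\emph{Case 3: $\gamma_0<\gamma<6K$.} We use Lemma \ref{lem:filters}(b) with $\delta=\varphi\Delta^2$ and $R=\gamma^2$. By \eqref{eq:count}, at most $2Ks/\gamma$ of the $z_j$ lie in $(0,1/2)$. The window is chosen in one of two ways.

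If $q>s\ln q$, take $b=1/2$ and $S=\emptyset$, so that the filter annihilates the window. Then $|T|\le2Ks/\gamma\le6q/\gamma$. Also $\delta/a=2\gamma\ln^2K/q^2\le12\ln^2q/q\le1$.

If $q\le s\ln q$, let $W=\lceil7K/\gamma\rceil\le13K/\gamma$, and consider the disjoint windows $(R^{-i-1}/2,\,R^{-i}/2)$ for $0\le i<W$. One of them contains at most $2s/7<\lfloor s/2\rfloor$ of the $z_j$. Take it as $(a,b)$, put its indices in $S$, and let $T=\emptyset$. Since $K\le3\ln q$, we have $R^W\le q^{78\ln\gamma/\gamma}\le\sqrt q$. Thus $a\ge1/(2\sqrt q)\ge\delta$.

In both situations, \eqref{eq:degree} gives
\[
\deg f\le C\Bigl(\frac{q\ln\gamma}{\sqrt\gamma}+\frac{q\ln\gamma}{\gamma}+q^{1/4}\ln q\Bigr)\le q,
\]
by the choice of $\gamma_0$ and $q_0$. Since $\delta/K\le s\varphi$, Lemma \ref{lem:reduce}(b) gives $\E\,\eta_f\le14\,r\varphi\Delta^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
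Let $\widehat p$ be the filter of degree $q'$ that Rule II selects. Polynomials in $\M$ commute, so the final space is $\M^h\V_{\widehat p}$. By Lemma \ref{lem:mono} and $\theta_{r+1}\le\Delta^2$, almost surely
\[
\eta(\M^h\V_{\widehat p})\le\eta(\V_{\widehat p})\le\inf_p\eta(\V_p)+\frac{\Delta^2}{sq^3},
\]
where the infimum is over all filters with $q'$ real shifts. The last term is within a constant factor of both claimed bounds, or smaller.

If $q\ge3$, then $q'\ge q/4$ and $\varphi(s,q')\le C\varphi(s,q)$, so Proposition \ref{prop:exist} gives both estimates. If $q\le2$, use Lemma \ref{lem:reduce}(a) with $f=1$.

For T-HOSVD, \eqref{eq:tucker} follows from the inequality in \eqref{eq:split}. For ST-HOSVD, apply the estimate to $\B_k$ conditionally on the earlier sketches, and use the equality in \eqref{eq:split} together with \eqref{eq:tails}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:lower}
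We need a small set of points on which every polynomial of low degree stays comparable to its value at zero, even after any $m$ points are deleted. The following discrete Remez inequality identifies the most damaging deletion. Its proof follows the interpolation proof of the classical Remez inequality \cite{Boj}, with ratios of nodes in place of differences.

\begin{lemma}\label{lem:remez}
Let $0<\zeta_1<\dots<\zeta_L$ have nonincreasing ratios $\zeta_{j+1}/\zeta_j$, and let $L\ge m+n+1$. For a set $X$ of at least $n+1$ of these points, put
\[
\Lambda(X)=\max\{|P(0)|:\deg P\le n,\ |P|\le1\text{ on }X\}.
\]
If $|X|\ge L-m$, then $\Lambda(X)\le\Lambda(\{\zeta_{m+1},\dots,\zeta_L\})$.
\end{lemma}
\begin{proof}
By linear programming duality, the right side is the least value of $\sum_{j>m}|w_j|$ over all formulas $P(0)=\sum_{j>m}w_jP(\zeta_j)$ that are exact for $\deg P\le n$. A basic optimal solution is supported on some $n+1$ indices $j_0<\dots<j_n$, and so it is the Lagrange formula for these nodes. The right side therefore equals
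\begin{equation}\label{eq:lagrange}
\sum_{a=0}^n\ \prod_{b\ne a}\bigl|1-\zeta_{j_a}/\zeta_{j_b}\bigr|^{-1}.
\end{equation}
We may assume that $X=\{\zeta_{\tau(m+1)}<\dots<\zeta_{\tau(L)}\}$. Then $\tau(j)\le j$, and $\tau(j')-\tau(j)\ge j'-j$ for $j'>j$. As the ratios are nonincreasing,
\[
\frac{\zeta_{\tau(j')}}{\zeta_{\tau(j)}}\ge\frac{\zeta_{\tau(j)+j'-j}}{\zeta_{\tau(j)}}\ge\frac{\zeta_{j'}}{\zeta_j}>1 .
\]
Replacing each $j_a$ by $\tau(j_a)$ thus increases no factor in \eqref{eq:lagrange}. Lagrange interpolation at the points $\zeta_{\tau(j_a)}\in X$ proves the claim.
\end{proof}

We also need two standard inequalities \cite{BE}. A trigonometric polynomial $u$ of degree $k$ satisfies Bernstein's inequality $\sup|u'|\le k\sup|u|$. If $\deg P\le n$, $0<\vartheta<\pi/2$ and $|P|\le1$ on $[\frac12\sin^2\vartheta,\frac12]$, then
\begin{equation}\label{eq:cheb}
|P(0)|\le\cosh(2n\artanh\sin\vartheta),
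\end{equation}
with equality for the Chebyshev polynomial of that interval. Here $\vartheta\le\artanh\sin\vartheta\le\vartheta/\cos\vartheta$.

The grid in the next lemma is as fine as both a geometric grid and a Chebyshev grid. The passage from a grid to an interval is in the manner of \cite{EZ}.

\begin{lemma}\label{lem:grid}
Let $n,m\ge1$ be integers, $0<\kappa\le n/10$ and $m'=m+\lceil(70\kappa)^2\rceil$. Define
\[
\vartheta_1=\frac\kappa n,\qquad
\vartheta_{j+1}=\vartheta_j+h_j,\qquad
h_j=\min\Bigl\{\frac{\vartheta_j}{m'},\frac1{8n}\Bigr\}.
\]
Let $L$ be the last index with $\vartheta_L\le\pi/2$, and put $\zeta_j=\frac12\sin^2\vartheta_j$ for $j\le L$.
\begin{enumerate}
\item[(a)] For $\vartheta\ge\vartheta_1$, at most $1+2m'\ln(\vartheta/\vartheta_1)+8n\vartheta$ indices have $\vartheta_j\le\vartheta$.
\item[(b)] If $\deg P\le n$ and $|P(\zeta_j)|\le1$ for all but at most $m$ indices, then $|P(0)|\le2e^{6\kappa}$.
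\end{enumerate}
\end{lemma}
\begin{proof}
Each step either adds $1/(8n)$ to the angle or adds at least $1/(2m')$ to its logarithm. This gives (a).

Put $\vartheta_*=\vartheta_{m+1}\le e\kappa/n<0.28$. Since $h_j\le1/(8n)$, we have $L\ge m+n+1$. The increments of $\ln\vartheta_j$ are nonincreasing. The function $u\mapsto\ln\sin e^u$ is increasing and concave for $e^u\le\pi/2$, because $\vartheta\cot\vartheta$ is nonnegative and decreasing there. So the ratios $\zeta_{j+1}/\zeta_j$ are nonincreasing. By Lemma \ref{lem:remez}, it suffices to prove (b) when $|P(\zeta_j)|\le1$ for all $j>m$.

Parametrize the interval $[\zeta_{m+1},\frac12]$ by
$z=\frac12\sin^2\vartheta=\zeta_{m+1}+(\frac12-\zeta_{m+1})\sin^2\psi$. Then
\[
\sin\psi=\frac{\sqrt{\sin^2\vartheta-\sin^2\vartheta_*}}{\cos\vartheta_*},\qquad
\frac{d\psi}{d\vartheta}=\frac{\sin\vartheta}{\sqrt{\sin^2\vartheta-\sin^2\vartheta_*}},
\]
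so $\psi$ is concave in $\vartheta$. We claim that for $j>m$ it increases by at most $1/(4n)$ on $[\vartheta_j,\min\{\vartheta_{j+1},\pi/2\}]$. If $\vartheta_j\ge2\vartheta_*$, this holds because $d\psi/d\vartheta\le2$. Otherwise $h_j\le2\vartheta_*/m'$, and concavity bounds the increase by
\[
\psi(\vartheta_*+h_j)\le\frac{\pi}{2}\cdot\frac{\sqrt{h_j(2\vartheta_*+h_j)}}{\cos\vartheta_*}\le\frac{6\vartheta_*}{\sqrt{m'}}\le\frac{6e}{70n}<\frac1{4n}.
\]

As a function of $\psi$, $P$ is a trigonometric polynomial of degree at most $2n$. By Bernstein's inequality, its maximum modulus $\mu$ on the interval satisfies $\mu\le1+\mu/2$. Hence $\mu\le2$, and \eqref{eq:cheb} gives $|P(0)|\le2\exp(2e\kappa/\cos0.28)\le2e^{6\kappa}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $K=K_0K(l,q)$, where $K_0$ is a large absolute constant. The constants in Steps 1--3 do not depend on $K_0$.

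\emph{Step 1: the spectrum.} Use the grid of Lemma \ref{lem:grid} with
\[
n=2\lceil q+10\ln K\rceil,\qquad m=3l,\qquad\kappa=\tfrac1{50}\ln K .
\]
Put $\bar\vartheta=3\ln K/n=150\,\vartheta_1$. Call $\zeta_j$ \emph{inner} if $\vartheta_j\le\bar\vartheta$, and \emph{outer} otherwise. Let $\M$ be diagonal, with the following eigenvalues:
\begin{itemize}
\item $1$, with multiplicity $r$;
\item $1-\zeta_j$, with multiplicity $\mu=\lceil\sqrt K\,\rceil$, for each inner point;
\item $1-\zeta_j$, once, for each outer point.
\end{itemize}
Let $\A$ be the superdiagonal tensor with entries $\sqrt{\lambda_i}$. Then $\B=\mathbf{A}_{(1)}$ satisfies $\B\B^\top=\M$.

We have $m'\le C(l+\ln^2K)$ and $n/\kappa\le Cq$. By Lemma \ref{lem:grid}(a), the number of inner points is $L_1\le C(l+\ln^2K)$, and
\[
L\le C\bigl((l+\ln^2K)\ln(3q)+q+\ln K\bigr)\le C_1lK .
\]
Here we used $\ln q\le K$ and $q\le lK$; the latter also gives $\ln(3q)\le Cl\ln K$. Therefore
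\begin{equation}\label{eq:mass}
\Delta^2\le L+\mu L_1\le ClK .
\end{equation}

\emph{Step 2: an event that does not depend on the filter.} Let $\G_0$ and $\G_j$ be the blocks of rows of $\G$ that belong to the eigenvalues $1$ and $1-\zeta_j$. Each of the following statements holds with probability at least $9/10$, for all unit vectors $\mathbf{x}\in\mathbb{R}^l$ at once:
\begin{enumerate}
\item[(i)] $\|\G_0\mathbf{x}\|^2\le400\,l$;
\item[(ii)] $\sum_{j\in J}\|\G_j\mathbf{x}\|^2\ge c\,lK^{-4}$ for every set $J$ of $2l$ outer points;
\item[(iii)] $\sum_{j\in J}\|\G_j\mathbf{x}\|^2\ge c\,l\sqrt K$ for every set $J$ of $l$ inner points.
\end{enumerate}
Statement (i) follows from Lemma \ref{lem:gauss}(a) and Markov's inequality. The other two are union bounds, as for erasure-robust frames \cite{FM}. In (ii) there are at most $(2C_1K)^{2l}$ sets. Lemma \ref{lem:gauss}(b) with $k=2l$ and $t=(2C_1K)^{-2}/10$ bounds the total failure probability by $10^{-l}$. In (iii) there are at most $2^{L_1}$ sets. With $k=\mu l$ and $t=1/4$, the total failure probability is at most $2^{L_1-\mu l}$, which is below $1/10$ for large $K_0$. From now on assume (i)--(iii).

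\emph{Step 3: no filtered vector concentrates on the leading eigenspace.} Let $\deg p\le q$, $\|\mathbf{x}\|=1$ and $\mathbf{y}=p(\M)\B\Om\mathbf{x}$. Suppose that more than half of $\|\mathbf{y}\|^2$ lies in the leading eigenspace. Then $p(1)\ne0$, and we set $f(z)=p(1-z)/p(1)$. All eigenvalues are at least $1/2$, so (i) gives
\[
\sum_{j=1}^Lf(\zeta_j)^2\|\G_j\mathbf{x}\|^2<800\,l .
\]
By (ii), $|f|\le CK^2$ at all but at most $2l$ outer points. By (iii), $|f|\le CK^{-1/4}$ at all but at most $l$ inner points.

Let $H$ be the Chebyshev polynomial of degree $n/2$ for $[\frac12\sin^2\bar\vartheta,\frac12]$. Then $|H|\le1$ at the outer points, $|H|\le|H(0)|$ at the inner points, and $|H(0)|\ge e^{n\bar\vartheta}/2=K^3/2$. The polynomial $P=fH/H(0)$ has degree at most $n$, and $|P|\le CK^{-1/4}$ at all but at most $3l$ grid points. Lemma \ref{lem:grid}(b) gives
\[
1=|P(0)|\le CK^{-1/4}K^{6/50}=CK^{-13/100},
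\]
which is false for large $K_0$. We now fix such a $K_0$.

\emph{Step 4: the excess.} By Step 3, every unit vector $\mathbf{y}$ in every $\V_p$ satisfies $\mathbf{y}^\top\M\mathbf{y}\le1-\zeta_1/2$. Thus
\[
\|(\I-\U\U^\top)\B\|^2=\tr\M-\tr(\U^\top\M\U)\ge\Delta^2+r\zeta_1/2 .
\]
Since $\ln K\le Cq$, we have $n\le Cq$ and $\zeta_1\ge c\ln^2K/q^2$. Together with \eqref{eq:mass}, this gives $r\zeta_1/(2\Delta^2)\ge c\,r\varphi(l,q)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:explicit}}\label{sec:explicit}
The shifts of Rule I depend on $\Om$, so we argue for a fixed sketch and take expectations last.

\begin{proof}
If $\lambda_r=0$, all shifts vanish and the error is almost surely zero. Otherwise scale so that $\lambda_r=1$. Then $0<b_\nu\le1$ almost surely, because shifts below $1$ annihilate none of the leading $r$ coordinates.

Let $m=r+\lfloor s/2\rfloor$, appending zero rows and columns to $\B$ if necessary. Split $\G$ into $\G_1,\G_2$ and $\Sig$ into $\Sig_1,\Sig_2$ after index $m$, and put $\xi=\|\Sig_2\G_2\G_1^\dagger\|_2^2$. Since $\lambda_{m+1}\le2\Delta^2/s$, Lemma \ref{lem:gauss}(c) gives
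\begin{equation}\label{eq:xi}
\E\,\xi\le Cl\Delta^2/s^2 .
\end{equation}

\emph{Step 1: the filter.} Let $p$ be the filter at the end of cycle $\nu$. Put $n=2^\nu$, $b=b_\nu$ and $D_\nu=1-b$. We claim that for $0\le y\le1\le x$,
\begin{equation}\label{eq:omega}
|p(y)|\le p(x),\qquad (x-y)|p(y)|\le\omega\,p(x),\qquad
\omega=C\Bigl(\frac1{n^2}+\frac{\sqrt{D_\nu}}n\Bigr).
\end{equation}
Up to a positive constant, cycle $\nu$ contributes the factor $g(x)=F_n(1-x/b)$. It lies in $[0,1]$ on $[0,b]$, and increases from $1$ on $[b,\infty)$. The factor of every cycle therefore satisfies the first inequality, and it suffices to prove the second for $g$.

If $b\le y\le1$, the product form gives, for any $1\le j_0\le n-1$,
\[
\frac{g(x)}{g(y)}\ge(x-y)\sum_{j=1}^{n-1}\frac1{D_\nu+\pi^2j^2/n^2}\ge\frac{(x-y)\,j_0}{D_\nu+\pi^2j_0^2/n^2}.
\]
The choice $j_0=\max\{1,\lfloor(n-1)\sqrt{D_\nu}\rfloor\}$ yields the claim. If $y<b$, Lemma \ref{lem:fejer}(a) gives $(x-y)g(y)\le(x-b)+1/n^2$, and the case $y=b$ applies to the first term. This proves \eqref{eq:omega}.

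\emph{Step 2: the Ritz values.} Fix $i\le r$ and $u>0$. For $\mathbf{w}\in\mathbb{R}^m$ supported on the first $i$ coordinates, let $\mathbf{v}=p(\M)\B\Om\G_1^\dagger\mathbf{w}$. These vectors form an $i$-dimensional subspace of $\V_p$. As $p$ increases on $[1,\infty)$,
\[
\mathbf{v}^\top\bigl(\M-(\lambda_i-u)\I\bigr)\mathbf{v}\ge
\Bigl(u\,p(\lambda_i)^2-\xi\max_{0\le y\le1}p(y)^2(\lambda_i-u-y)_+\Bigr)\|\mathbf{w}\|^2 .
\]
We have $(\lambda_i-u-y)_+\le\min\{\lambda_i-y,(\lambda_i-y)^2/u\}$. By \eqref{eq:omega}, the maximum is thus at most $p(\lambda_i)^2\min\{\omega,\omega^2/u\}$. The right side is nonnegative if $u\ge\xi\omega$ or $u\ge\sqrt\xi\,\omega$. Hence
\begin{equation}\label{eq:ritz}
\lambda_i-\theta_i(\V_p)\le\omega\min\{\xi,\sqrt\xi\}.
\end{equation}

\emph{Step 3: the recursion.} Put $d_\nu=4^\nu D_\nu$. Then $d_1\le4$, and \eqref{eq:ritz} with $i=r$ gives $d_{\nu+1}\le C_2\sqrt\xi\,(1+\sqrt{d_\nu})$. By induction, $d_\nu\le C_3^2(1+\xi)$ with $C_3=\max\{2,2C_2\}$. Thus $\omega\le C4^{-\nu}\sqrt{1+\xi}$, and \eqref{eq:ritz} becomes
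$\lambda_i-\theta_i\le C4^{-\nu}\xi$.

The last complete cycle satisfies $q<2^{\nu+2}$, and by Lemma \ref{lem:mono} the remaining steps lower no Ritz value. The first claim now follows from \eqref{eq:xi}. Summing over $i\le r$ and using \eqref{eq:split} and \eqref{eq:tails} as before gives the second.
\end{proof}

\section{Examples}\label{sec:ex}

The comparisons in this section are analytical; we report no numerical experiments.

\subsection{A test tensor for the midpoint rule}
The rule of \cite{CWWY,FYXT} starts from $\alpha=0$, and replaces $\alpha$ by $(\sigma_l((\M-\alpha\I)\Q)+\alpha)/2$ whenever this is larger. For $0\le\alpha\le\lambda_l/2$ we have $\sigma_l((\M-\alpha\I)\Q)\le\lambda_l-\alpha$. By induction, all its shifts are at most $\lambda_l/2$ \cite[Section 3.1]{FYXT}.

\begin{proposition}\label{prop:mid}
For $r,q\ge1$, $s\ge0$ and $d\ge2$, there is a superdiagonal tensor of order $d$, with $\Delta_r(\B)>0$ for $\B=\mathbf{A}_{(1)}$, that has the following property. With probability at least $1/2$, every choice of $q$ shifts $\alpha_t\le\lambda_1/2$ has $\eta\ge c\,r\Delta_r(\B)^2/(lq)$.
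\end{proposition}
\begin{proof}
Let $\M$ have the eigenvalue $1$ with multiplicity $r$, and $1-\delta$ with multiplicity $C_4l$. Here $\delta=1/(4q)$ and $C_4$ is a large absolute integer. Then $p(1-\delta)/p(1)\ge(1-2\delta)^q\ge1/2$. By Lemma \ref{lem:gauss}, with probability at least $1/2$ the two blocks of $\G$ satisfy $\|\G_0\|_2^2\le400\,l$ and $\sigma_l(\G_1)^2\ge3200\,l$. On this event, every vector in $\V_p$ has at least half of its squared norm in the second eigenspace. So $\eta\ge r\delta/2$, while $\Delta^2\le C_4l$.
\end{proof}

For $s=r\ge3$, the midpoint rule thus needs at least $c/\epsilon$ steps to guarantee a small expected relative excess $\epsilon$. Rule I needs at most $C/\sqrt\epsilon$ steps, each with the same products.

\subsection{Comparison with Krylov methods}

\begin{corollary}\label{cor:matvec}
Let $0<\epsilon<1$ and $r\ge\epsilon^{-1/2}$. Suppose that a method with fixed $l\ge r$ and $q\ge1$ returns a factor with at most $r$ columns inside $\V_p$, for some filter $p$ of degree at most $q$. If its expected relative excess is at most $\epsilon$ on every input, then
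\[
lq\ge\frac{c\,r}{\sqrt{\epsilon\ln(e/\epsilon)}} .
\]
\end{corollary}
\begin{proof}
This is clear if $q\ge\epsilon^{-1/2}$. Otherwise $q\le l$, so $K(l,q)\le4\ln(e/\epsilon)$. Theorem \ref{thm:lower} gives $lq^2\ge c\,r/(\epsilon\ln(e/\epsilon))$. Multiply by $l\ge r$ and take square roots.
\end{proof}

By contrast, the Krylov algorithm of \cite{BCW} reaches relative excess $\epsilon$ with constant probability using $r\epsilon^{-1/3}$ products, up to factors logarithmic in the dimension and in $1/\epsilon$. The hard instance in Theorem \ref{thm:lower} has dimension $O(lK(l,q))$, so these logarithms do not account for the difference.

\section{Conclusions}\label{sec:con}

For Gaussian sketches, exact arithmetic and $s\ge\max\{r,2\}$, we determined the optimal worst-case accuracy of scalar shifts up to absolute constants. The relative excess in each mode has order $r\varphi(s,q)$, and prior knowledge of the tensor does not improve this order. For $s\ge\max\{r,3\}$, the midpoint rule cannot beat order $r/(sq)$, while the explicit Rule I attains $r/(sq^2)$. Rule I is thus within a factor $O(\ln q)$ of optimal when $2\le q\le s\ln q$.

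Three questions remain open: the exact logarithmic factors when $s$ is much smaller than $r$, an efficient rule that attains the optimal rate, and the behavior of both rules in floating-point arithmetic.

\end{document}
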